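# The Price of Sign Updates: A Tight Trade-off between Dimension and the Number of Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based variance reduction (SSVR; Jiang et al., 2024) moves the iterate by one fixed step size times a sign vector. After $T$ iterations it guarantees $\mathcal O(d^{1/2}T^{-1/3})$ on one machine and $\mathcal O(d^{1/4}T^{-1/4})$ on $n$ heterogeneous nodes, where $d$ is the dimension. We ask how much dependence on $d$ this form of update forces, and find that the answer is set by the number $r$ of distinct step sizes. In high dimension, reaching Euclidean gradient norm $\epsilon$ takes $\Theta(\sqrt r\,d^{1/(2r)}\epsilon^{-2})$ sign updates whenever $r^r\le d$, with constants independent of $r$. With arbitrary adaptive step sizes it takes $\Theta(\epsilon^{-2}\log d/\log\log d)$ updates. The lower bounds hold for every randomized rule for choosing the signs, even with exact gradients. A periodic schedule attains them while using the optimal, dimension-free number of samples. On $n$ nodes that exchange only sign vectors, it gives the rate $\mathcal O(d^{1/4}T^{-1/2}+(nT)^{-1/3})$ with one step size, and more step sizes reduce $d^{1/4}$ to $\sqrt{\log d/\log\log d}$.

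## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is smooth, possibly non-convex, and accessed through unbiased stochastic gradients $\nabla f(x;\xi)$. We seek a point with $\mathbb E\|\nabla f(x)\|\le\epsilon$, where $\|\cdot\|$ is the Euclidean norm. Under average smoothness, variance reduction finds one with $\mathcal O(\epsilon^{-2})$ updates and $\mathcal O(\epsilon^{-3})$ samples in every dimension (Fang et al., 2018).

Sign-based methods (Seide et al., 2014; Bernstein et al., 2018) restrict the update to

$$x_{t+1}=x_t-\eta_t s_t, \tag{2}$$

where $s_t$ is a sign vector. Jiang et al. (2024) combined (2) with variance reduction for stochastic, finite-sum and distributed problems. All four of their algorithms keep $\eta_t$ constant, and all four guarantees contain a power of $d$. They explain the factor $d^{1/2}$ by their use of the $\ell_1$-norm. However, their Theorem 4 is stated in the Euclidean norm and still contains $d^{1/4}$. We therefore ask: *if the signs and the step sizes are chosen as well as possible, what does the update rule (2) itself cost?*

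**Definition 1.** A *sign-update method with $r$ step sizes* fixes a set $A\subset\mathbb R$ with $|A|\le r$, which may depend on all problem parameters, and starts at $x_1=0$. In iteration $t$ it queries the oracle at any of $x_1,\dots,x_t$. It then applies (2) with some $\eta_t\in A$ and $s_t\in\{-1,0,1\}^d$, chosen with unlimited memory and randomness. It outputs one of its iterates. The case $r=\infty$ means $A=\mathbb R$.

This class contains signSGD, its momentum and error-feedback variants, SSVR, and their majority-vote versions. Our algorithms use only the signs $\pm1$, while our lower bounds also allow zeros.

Let $\lambda_d$ be the largest integer $\lambda$ with $\lambda^\lambda\le d$, so that $\lambda_d\sim\ln d/\ln\ln d$. The cost turns out to be

$$\kappa=\kappa(d,r):=\sqrt{\bar r}\;d^{1/(2\bar r)},\qquad \bar r=\min\{r,\lambda_d\}.$$

From $\bar r^{\bar r}\le d<(\lambda_d+1)^{\lambda_d+1}\le(4\lambda_d)^{\lambda_d}$ we get

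$$\bar r\le\kappa\le\min\{d^{1/\bar r},\sqrt d\},\qquad \kappa(d,\infty)\le2\lambda_d. \tag{3}$$

Our contributions are the following.

- **A tight trade-off.** In high dimension, $\Theta(\kappa(d,r)\epsilon^{-2})$ sign updates are necessary and sufficient, uniformly in $r$. One step size costs a factor $d^{1/2}$, two cost $d^{1/4}$, and three cost $d^{1/6}$. No step-size rule removes the dimension.
- **No cost in samples.** The optimal number of updates is attained together with $\mathcal O(\epsilon^{-3})$ samples. For a sum of $m$ functions, $\mathcal O(m+\sqrt m\,\epsilon^{-2})$ component gradients suffice.
- **Better distributed rates.** With heterogeneous data and only sign vectors sent in either direction, we obtain the rate $\mathcal O(\sqrt{\kappa/T}+(nT)^{-1/3})$.

**Table 1.** Bounds on $\mathbb E\|\nabla f\|$ when both the number of updates and the number of samples per node are $\mathcal O(T)$. The finite-sum rows assume $T\ge m$. Rows marked † hold in the stronger $\ell_1$-norm.

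| Method | Setting | Step sizes | Rate |
|---|---|---|---|
| SSVR† (Jiang et al., 2024) | stochastic | 1 | $d^{1/2}T^{-1/3}$ |
| SSVR-FS† (Jiang et al., 2024) | finite-sum | 1 | $d^{1/2}m^{1/4}T^{-1/2}$ |
| SSVR-MV, Option 2 (Jiang et al., 2024) | distributed | 1 | $d^{1/4}T^{-1/4}$ |
| DVR-Q with scaled signs (Jiang et al., 2026) | distributed | $\infty$ | $d^{1/2}T^{-1/2}+d^{1/2}(nT)^{-1/3}$ |
| **Theorem 1** | stochastic | $r$ | $\kappa^{1/2}T^{-1/2}+T^{-1/3}$ |
| **Theorem 2** | finite-sum | $r$ | $(\kappa^{1/2}+m^{1/4})T^{-1/2}$ |
| **Theorem 3** | distributed | $r$ | $\kappa^{1/2}T^{-1/2}+(nT)^{-1/3}$ |
| **Theorem 4** (lower bound, large $d$) | all three | $r$ | $\Omega(\kappa^{1/2}T^{-1/2})$ |

## 2 Related work

### 2.1 Sign-based methods

Bernstein et al. (2018) analyzed signSGD in the $\ell_1$-norm. Error feedback (Karimireddy et al., 2019) gives a Euclidean bound with a dimension-free leading term $T^{-1/4}$. Its remaining term is polynomial in $d$ in the worst case.

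Jiang et al. (2025) recovered the distributed rate $d^{1/4}T^{-1/4}$ using momentum alone. Jiang et al. (2026) reached the exponent $1/3$ by letting the server accumulate compressed gradient increments, an idea we use in Section 4. Their theory covers general unbiased compressors, and Table 1 shows the sign instance given in their paper.

Tao et al. (2026) proved tight $\ell_1$ bounds for signSGD with a constant step size. Those bounds concern one algorithm, whereas ours concern every method of the form (2). Random rotations give dimension-free compression at about one bit per coordinate (Vargaftik et al., 2021), but the decoded update is no longer a sign vector. Our lower bound is thus about the update rule and does not apply to arbitrary one-bit protocols.

### 2.2 Variance reduction and lower bounds

We use the estimators of STORM (Cutkosky and Orabona, 2019) and SPIDER (Fang et al., 2018). For unrestricted updates, Carmon et al. (2020) and Arjevani et al. (2023) proved the $\epsilon^{-2}$ and $\epsilon^{-3}$ lower bounds by hiding a chain of random directions. We follow this strategy with a different function. Their chains reveal a new direction once the query has a large inner product with the previous one, and a long, poorly aligned step can achieve this. Ours reveals it only inside a small ball.

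### 2.3 Signed sums and lattices

Binary expansion approximates any unit vector to constant accuracy with $\mathcal O(\log d)$ scaled sign vectors. The reason a factor $\log\log d$ can be saved is classical. A geometric sequence of signed sums of $k$ numbers has length $\mathcal O(k\log k)$ by a lemma of Goemans, and a construction of Goldmann attains this order (see Radzik, 1998, and Hadzhi-Manich, 2023). We claim no novelty for this single-vector phenomenon. The new points here are the sharp dependence on $r$, and the proof that an optimizer must pay the single-vector cost $\Omega(\epsilon^{-2})$ times.

Our schedule uses characters of the Boolean cube in the manner of coin-weighing and threshold-gate constructions (Lindström, 1965; Håstad, 1994). Vectors spread over many scales are known to be hard for small alphabets; see Zadeh and Constantinides (2026). To select the scales that are hard for a given set $A$, we use the minimum-covolume sublattices underlying the canonical filtration of Stuhler (1976) and Grayson (1984).

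## 3 The proposed methods

Throughout, $f(x_1)-\inf f\le\Delta$ and $\epsilon^2\le L\Delta$, where $L$ is the smoothness constant. In the theorems, $\mathcal O(\cdot)$ hides absolute constants only. We write $\zeta=\epsilon/100$.

### 3.1 Sign-based variance reduction with a periodic schedule

The sign of a vector can have cosine as small as $d^{-1/2}$ with the vector itself. We therefore spend several updates on each direction, and choose their signs so that the total displacement is well aligned with it.

**Lemma 1.** *For all $d$ and $r$ there are $k\le72\kappa(d,r)$ positive numbers $\hat\eta_1,\dots,\hat\eta_k$, taking at most $r$ values, with the following property. For every $w\in\mathbb R^d$ with $\|w\|\le1$, one can compute, coordinate by coordinate, vectors $s_1(w),\dots,s_k(w)\in\{\pm1\}^d$ such that*

$$Q(w):=\sum_{l=1}^k\hat\eta_l\,s_l(w)\quad\text{satisfies}\quad\|Q(w)-w\|\le\tfrac12 .$$

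The numbers $\hat\eta_l$ do not depend on $w$, so they form a schedule that can be fixed in advance. Algorithm 1 repeats this schedule and refreshes a STORM estimator once per period. Here $\nabla f(x;S)$ is the average over a batch $S$, and $0/0=0$.

> **Algorithm 1: Periodic SSVR**
>
> **Input:** number of periods $M$, scale $h$, momentum $\beta$, batch sizes $B_0$ and $B$. Set $y_1=x_1$.
>
> For $i=1,\dots,M$:
> 1. Draw a fresh batch $S_i$, of size $B_0$ if $i=1$ and $B$ otherwise.
> 2. If $i=1$, set $v_1=\nabla f(y_1;S_1)$. Otherwise set $v_i=\nabla f(y_i;S_i)+(1-\beta)\big(v_{i-1}-\nabla f(y_{i-1};S_i)\big)$.
> 3. For $l=1,\dots,k$, apply (2) with step size $h\hat\eta_l$ and signs $s_l(v_i/\|v_i\|)$. Call the resulting point $y_{i+1}$.
>
> **Return** $y_\tau$, with $\tau$ uniform on $\{1,\dots,M\}$.

We use the same assumptions as Jiang et al. (2024).

**Assumption 1** (Average smoothness). $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$.

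**Assumption 2** (Bounded variance). $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $h=\zeta/L$, $M=\lceil L\Delta/\zeta^2\rceil$, $\beta=\min\{1,\zeta/\sigma\}$, $B=\lceil1/\beta\rceil$ and $B_0=\lceil1/\beta^2\rceil$. Then Algorithm 1 gives $\mathbb E\|\nabla f(y_\tau)\|\le\epsilon$ with*

$$\mathcal O\Big(\kappa(d,r)\frac{L\Delta}{\epsilon^2}\Big)\ \text{updates}\qquad\text{and}\qquad\mathcal O\Big(\frac{L\Delta\sigma}{\epsilon^3}+\frac{L\Delta+\sigma^2}{\epsilon^2}\Big)\ \text{samples}.$$

**Remark:** Under these assumptions and in sufficiently high dimension, every algorithm needs $\Omega(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ samples (Arjevani et al., 2023, Theorem 3). With Theorem 4, this shows that Algorithm 1 is optimal in both resources at once. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, it also recovers the $\ell_1$ rate of SSVR once $T\ge\kappa^3$.

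### 3.2 The finite-sum structure

Now let $f=\frac1m\sum_{j=1}^mf_j$.

**Assumption 3** (Smoothness). Every $\nabla f_j$ is $L$-Lipschitz.

In Algorithm 1 we set $v_i=\nabla f(y_i)$ whenever $B$ divides $i-1$. In the other periods we use Step 2 with $\beta=0$ and a batch of $B$ independent uniform indices.

**Theorem 2.** *Let Assumption 3 hold. Take $h=\zeta/L$, $M=\lceil L\Delta/\zeta^2\rceil$ and $B=\lceil\sqrt m\rceil$. Then $\mathbb E\|\nabla f(y_\tau)\|\le\epsilon$ with $\mathcal O(\kappa L\Delta/\epsilon^2)$ updates and $\mathcal O(m+\sqrt m\,L\Delta/\epsilon^2)$ component gradients.*

**Remark:** For the same Euclidean target, the guarantee of SSVR-FS gives $\mathcal O(m+d\sqrt m\,\epsilon^{-2})$ component gradients. Theorem 2 removes the factor $d$ even when $r=1$.

## 4 Sign-based variance reduction in the distributed setting

Let $f=\frac1n\sum_{j=1}^nf_j$, where node $j$ samples independently from its own distribution. As in Theorem 4 of Jiang et al. (2024), each node satisfies Assumptions 1 and 2 and the following.

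**Assumption 4** (Bounded gradients). $\|\nabla f_j(x)\|\le G$ for all $j$ and $x$.

The nodes encode their STORM increments with the code of Lemma 1 at a fixed scale $H$, so no real number is ever transmitted. Whatever does not fit into one message stays in a local residual $\rho^j$.

> **Algorithm 2: Distributed periodic SSVR**
>
> Set $y_0=y_1=x_1$, $v_0=0$ and $\rho_0^j=0$. For $i=1,\dots,M$:
> 1. **Node $j$** draws a batch $S_i^j$ of size $B$ and forms
> $$p_i^j=\nabla f_j(y_i;S_i^j)-(1-\beta)\nabla f_j(y_{i-1};S_i^j),\qquad z_i^j=(1-\beta)\rho_{i-1}^j+p_i^j .$$
> 2. **Node $j$** sends the $k$ sign vectors of $c_i^j=H\,Q\big(z_i^j/\max\{H,\|z_i^j\|\}\big)$ and keeps $\rho_i^j=z_i^j-c_i^j$.
> 3. **The server** sets $v_i=(1-\beta)v_{i-1}+\frac1n\sum_jc_i^j$ and broadcasts $s_l(v_i/\|v_i\|)$ for $l=1,\dots,k$.
> 4. **All nodes** apply these signs with step sizes $h\hat\eta_l$ and reach $y_{i+1}$.
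>
> **Return** $y_\tau$, with $\tau$ uniform on $\{1,\dots,M\}$.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold on every node, and put $\Gamma^2=G^2+\sigma^2$. Take $h=\zeta/L$, $H=10\zeta$, $\beta=\min\{1,\zeta/\Gamma\}$, $B=\lceil1/(n\beta)\rceil$ and $M=\lceil(L\Delta+\Gamma^2)/\zeta^2\rceil$. Then Algorithm 2 gives $\mathbb E\|\nabla f(y_\tau)\|\le\epsilon$. Each node sends and receives $\mathcal O\big(\kappa(L\Delta+\Gamma^2)/\epsilon^2\big)$ sign vectors and draws*

$$\mathcal O\Big(\frac{L\Delta+\Gamma^2}{\epsilon^2}\Big(1+\frac{\Gamma}{n\epsilon}\Big)\Big)\ \text{samples}.$$

**Remark:** With one step size the rate is $\mathcal O(d^{1/4}T^{-1/2}+(nT)^{-1/3})$, which already improves both earlier distributed rates in Table 1. As in Jiang et al. (2026), the server keeps a running estimate and does not take a plain majority vote.

## 5 Matching lower bounds

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $1\le r\le\infty$, $\epsilon^2\le cL\Delta$ and $d\ge\kappa(d,r)\,(L\Delta/\epsilon^2)^4$. For every sign-update method with $r$ step sizes and every*

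$$T\le c\,\kappa(d,r)\,\frac{L\Delta}{\epsilon^2},$$

*there is an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ such that $\mathbb E\min_{t\le T+1}\|\nabla f(x_t)\|>\epsilon$. This holds even if the oracle returns exact values and gradients.*

**Remark:** By (3), the dimension condition holds for all $r$ once $d\ge(L\Delta/\epsilon^2)^8$. Taking identical components or nodes extends the bound to the settings of Theorems 2 and 3, with the caveat that we do not impose Assumption 4 on the hard function.

The proof has two parts. The first finds one direction that is expensive for the given step sizes.

**Lemma 2.** *Let $c_0=e^{-18}$, and let $|A|\le r$, or $A=\mathbb R$ and $r=\infty$. There is a unit vector $w\in\mathbb R^d$ at distance more than $0.3$ from every sum of at most $c_0\kappa(d,r)$ vectors $\eta s$ with $\eta\in A$ and $s\in\{-1,0,1\}^d$.*

A vector whose nonzero entries share one magnitude cannot give the factor $\sqrt r$, because geometric step sizes reach it in $\mathcal O(d^{1/(2r)})$ updates. The vector $w$ must mix many magnitudes. It must also stay hard however the method divides its budget among the step sizes after seeing $w$.

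The second part shows that this cost cannot be shared between successive directions. It applies to any symmetric set of steps.

**Lemma 3.** *There is an absolute constant $\mu\in(0,1)$ with the following property. Let $\mathcal D\subseteq\mathbb R^d$ be invariant under permutations and sign changes of the coordinates. Suppose a unit vector $w$ is at distance more than $0.3$ from every sum of at most $k$ elements of $\mathcal D$, where $k>0$. Let $K\ge2$ and $T\le(K-1)k$ be integers with $d\ge4000\mu^{-2}(T+1)K^3$.*

*Then there is a random $10$-smooth function $F$ with $F(0)-\inf F\le K$ on which every method that starts at $0$, has increments in $\mathcal D$, and queries only at its iterates satisfies*

$$\Pr\Big[\min_{t\le T+1}\|\nabla F(x_t)\|\ge\mu/2\Big]\ge\tfrac12 .$$

## 6 Conclusion

In high dimension, restricting a method to sign updates with $r$ step sizes multiplies the optimal number of updates by $\Theta(\kappa(d,r))$ and leaves the optimal number of samples unchanged. The factor is polynomial in $d$ for any fixed number of step sizes, and falls to $\log d/\log\log d$ when they are unrestricted. Our constants are not optimized and we report no experiments, so we make no claim about practical speed. The tight complexity when $d$ is small compared with $1/\epsilon$ remains open.

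## A Proof of Lemma 1

Replacing $r$ by $\bar r$, we may assume $d^{1/(2r)}\ge\sqrt r$. Let $q=\lceil8d^{1/(2r)}/\sqrt r\rceil$. Then $q\ge8$ and $qr\le9\kappa$.

Let $X=\{0,\dots,r-1\}$. We identify each integer $\alpha$ with the set of positions of its nonzero binary digits, and write $|\alpha|$ for the size of this set. Note that $\omega\subseteq\alpha$ implies $\omega\le\alpha$.

**Thresholds.** Put $\theta_{-1}=1/(4\sqrt d)$ and $\theta_\alpha=q\,2^{|\alpha|}\theta_{\alpha-1}$ for $\alpha\in X$. Digit $j$ is nonzero in at least $(r-2^j)/2$ elements of $X$. Summing over $0\le j\le\lfloor\log_2r\rfloor$ gives $\sum_{\alpha\in X}|\alpha|\ge\frac r2\log_2r-r$. Hence

$$\theta_{r-1}\ge\frac{(q\sqrt r/2)^r}{4\sqrt d}\ge1 .$$

**Step sizes.** For $\alpha\in X$ define $\chi_\alpha\in\mathbb R^X$ by

$$\chi_\alpha(l)=(-1)^{|\alpha\cap l|}=\sum_{\omega\subseteq\alpha}(-2)^{|\omega|}\,\mathbb 1[\omega\subseteq l].$$

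This writes the matrix $(\chi_\alpha(l))$ as a product of two triangular matrices with nonzero diagonals. So there is a unique $a\in\mathbb R^X$ with $\langle a,\chi_\alpha\rangle=\theta_\alpha/(4q)$ for all $\alpha\in X$.

The schedule contains $8q$ copies of $|a_l|/2$ for each $l$ with $a_l\ne0$. Its length is at most $8qr\le72\kappa$. A sum of $8q$ signs can be any even integer in $[-8q,8q]$. In each coordinate we can therefore realize $\langle a,c\rangle$ for any $c\in\mathbb Z^X$ with $\|c\|_\infty\le4q$.

**Encoding one coordinate.** By symmetry it suffices to encode $z\in[0,1]$. If $z\le\theta_{-1}$, take $c=0$. Otherwise $z\in(\theta_{\alpha-1},\theta_\alpha]$ for some $\alpha\in X$. Let

$$g=\frac{\theta_{\alpha-1}}4=\frac{\theta_\alpha}{4q\,2^{|\alpha|}},$$

and let $p$ be the integer nearest to $z/g$. Then $|pg-z|\le z/8$ and $p\le4q\,2^{|\alpha|}$. Write $p=\sum_{y\subseteq\alpha}p_y$ with integers $0\le p_y\le4q$, and set $c(l)=\chi_\alpha(l)\,p_{l\cap\alpha}$.

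The value $c(l)$ depends only on $l\cap\alpha$. Fourier expansion over the subsets of $\alpha$ gives

$$c=\sum_{\omega\subseteq\alpha}\hat c_\omega\chi_\omega,\qquad\hat c_\omega=2^{-|\alpha|}\sum_{y\subseteq\alpha}p_y\,\chi_\alpha(y)\chi_\omega(y).$$

Thus $|\hat c_\omega|\le\hat c_\alpha=p\,2^{-|\alpha|}$, and the term $\omega=\alpha$ contributes exactly $pg$ to $\langle a,c\rangle$. Since $\theta_\omega\ge16\,\theta_{\omega-1}$ for $\omega\ge1$,

$$|\langle a,c\rangle-pg|\le pg\sum_{0\le\omega<\alpha}\frac{\theta_\omega}{\theta_\alpha}\le\frac{pg}{15}.$$

It follows that $|\langle a,c\rangle-z|\le z/4$.

In both cases the error is at most $\frac14\max\{|z|,d^{-1/2}\}$. Summing over coordinates gives $\|Q(w)-w\|^2\le(\|w\|^2+1)/16\le1/4$. ∎

## B Proof of Theorem 1

Assumption 1 implies that $f$ is $L$-smooth. Write $Q_i=Q(v_i/\|v_i\|)$ and $e_i=v_i-\nabla f(y_i)$, so that $y_{i+1}=y_i-hQ_i$. Lemma 1 gives $\|Q_i\|\le\frac32$ and $\langle v_i,Q_i\rangle\ge\frac12\|v_i\|$. Hence $\langle\nabla f(y_i),Q_i\rangle\ge\frac12\|\nabla f(y_i)\|-2\|e_i\|$, and

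$$f(y_{i+1})\le f(y_i)-\tfrac h2\|\nabla f(y_i)\|+2h\|e_i\|+\tfrac98Lh^2 .$$

Summing with $h=\zeta/L$ gives, for any estimator $v_i$,

$$\mathbb E\|\nabla f(y_\tau)\|\le\frac{2L\Delta}{\zeta M}+\frac94\zeta+\frac4M\sum_{i=1}^M\mathbb E\|e_i\|. \tag{4}$$

For $i\ge2$ we have $e_i=(1-\beta)e_{i-1}+\delta_i$. Given the past, $\delta_i$ is the centered average of $B$ independent copies of

$$\beta\nabla f(y_i;\xi)+(1-\beta)\big(\nabla f(y_i;\xi)-\nabla f(y_{i-1};\xi)\big). \tag{5}$$

By Minkowski's inequality, one copy has variance at most $(\beta\sigma+\frac32Lh)^2\le(\frac52\zeta)^2$. Since $1/B\le\beta$,

$$\mathbb E\|e_i\|^2\le(1-\beta)\,\mathbb E\|e_{i-1}\|^2+\beta\big(\tfrac52\zeta\big)^2 .$$

Also $\mathbb E\|e_1\|^2\le\beta^2\sigma^2\le\zeta^2$. By induction $\mathbb E\|e_i\|^2\le(\frac52\zeta)^2$ for all $i$, so (4) is at most $15\zeta\le\epsilon$. The method makes $kM$ updates and draws at most $B_0+MB$ samples. ∎

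## C Proof of Theorem 2

The error $e_i$ is zero after a full gradient. At any other time it is a sum of fewer than $B$ martingale differences. By Assumption 3, each has second moment at most $(\frac32Lh)^2/B$. Therefore $\mathbb E\|e_i\|\le\frac32\zeta$, and (4) is at most $11\zeta\le\epsilon$. The number of component gradients is at most $m\lceil M/B\rceil+2BM=\mathcal O(m+\sqrt m\,M)$. ∎

## D Proof of Theorem 3

**The uncompressed estimator.** Let $\tilde v_i=v_i+\frac1n\sum_j\rho_i^j$ and $\tilde e_i=\tilde v_i-\nabla f(y_i)$. The updates give $\tilde v_i=(1-\beta)\tilde v_{i-1}+\frac1n\sum_jp_i^j$. Hence $\tilde e_i=(1-\beta)\tilde e_{i-1}+\delta_i$, where $\delta_i$ is a centered average of $nB$ conditionally independent terms of the form (5). As before, $\mathbb E\|\delta_i\|^2\le\beta(\frac52\zeta)^2$.

Since $\|\tilde e_0\|\le G$, unrolling gives $\mathbb E\|\tilde e_i\|\le(1-\beta)^iG+\frac52\zeta$. Thus

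$$\frac1M\sum_{i=1}^M\mathbb E\|\tilde e_i\|\le\frac{\Gamma^2}{\zeta M}+\frac52\zeta. \tag{6}$$

**The residuals.** We use the second-moment argument for queues of Kingman (1962). Fix a node and drop its index. Lemma 1 gives $\|\rho_i\|\le(\|z_i\|-H)_++H/2$. So $q_i=(\|\rho_i\|-H/2)_+$ satisfies $q_0=0$ and

$$q_i\le\big(q_{i-1}+\|p_i\|-H/2\big)_+ .$$

By (5), the conditional second moment of $p_i$ is at most $(\beta\Gamma+\frac32\zeta)^2\le(H/4)^2$. Squaring the recursion gives

$$\mathbb Eq_i^2\le\mathbb Eq_{i-1}^2-\tfrac H2\,\mathbb Eq_{i-1}+\tfrac5{16}H^2 .$$

Run one extra period for the analysis and sum over $i\le M+1$. This yields $\frac1M\sum_{i=1}^M\mathbb Eq_i\le\frac54H$, and hence

$$\frac1M\sum_{i=1}^M\mathbb E\|\rho_i\|\le\tfrac74H\le18\zeta. \tag{7}$$

Finally, $\|e_i\|\le\|\tilde e_i\|+\frac1n\sum_j\|\rho_i^j\|$. Substituting (6) and (7) into (4) gives

$$\mathbb E\|\nabla f(y_\tau)\|\le\frac{2L\Delta+4\Gamma^2}{\zeta M}+85\zeta\le\epsilon .$$

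Each node sends $kM$ sign vectors, receives $kM$, and draws $MB$ samples. ∎

## E Proof of Theorem 4

Let $\ell=60\epsilon/(\mu L)$ and

$$K=\Big\lfloor\frac{10\Delta}{L\ell^2}\Big\rfloor=\Big\lfloor\frac{\mu^2L\Delta}{360\,\epsilon^2}\Big\rfloor .$$

Apply Lemma 2 to the step sizes $A/\ell$, and put $k=c_0\kappa$. For a small enough absolute constant $c$, we have $K\ge2$ and $T\le(K-1)k$. Then $T+1\le K\kappa$, so

$$4000\mu^{-2}(T+1)K^3\le4000\mu^{-2}\kappa K^4\le\kappa\,(L\Delta/\epsilon^2)^4\le d .$$

Let $F$ be the function of Lemma 3 for $\mathcal D=\{\eta s/\ell:\eta\in A,\ s\in\{-1,0,1\}^d\}$, and set $f(x)=\frac{L\ell^2}{10}F(x/\ell)$. This function is $L$-smooth and $f(0)-\inf f\le\Delta$. With probability at least $1/2$, all iterates have $\|\nabla f(x_t)\|\ge L\ell\mu/20=3\epsilon$. Averaged over $F$, the expected minimum gradient norm is at least $3\epsilon/2$, so the same holds for some fixed $F$. ∎

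### E.1 Scales missed by integer combinations

In this subsection and the next, $t>0$ denotes a scale. For a set $W$ of scales, $|W|=\int_Wdt/t$.

**Lemma 4.** *Fix $a\in\mathbb R^r$ and an interval $I=[t_0,t_1)$ with $t_0>0$. There are measurable sets $W_b\subseteq I$, indexed by $b\in[1,\infty)^r$, with the following properties.*

1. *If $t\in W_b$ and $c\in\mathbb Z^r$ satisfies $\sum_ic_i^2/b_i^2\le1/64$, then $|\langle a,c\rangle|\notin[t/8,\,3t/4]$.*
2. *$|W_b|\ge|I|-\sum_i\ln b_i-r$.*
3. *If $b'\ge b$ entrywise, then $W_{b'}\subseteq W_b$ and $|W_{b'}|\ge|W_b|-\sum_i\ln(b_i'/b_i)-2r$.*

*Proof.* Define two Euclidean norms on $\mathbb R^r$ by

$$\|c\|_b^2=\sum_i\frac{c_i^2}{b_i^2},\qquad\|c\|_{b,t}^2=\|c\|_b^2+\frac{\langle a,c\rangle^2}{t^2}.$$

For a subgroup $\Lambda\subseteq\mathbb Z^r$, let $\operatorname{vol}_b(\Lambda)$ and $\operatorname{vol}_{b,t}(\Lambda)$ be its covolumes in its own span. The zero subgroup has covolume $1$. Let

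$$R_b(\Lambda)=\max\{\langle a,c\rangle:c\in\operatorname{span}\Lambda,\ \|c\|_b\le1\}.$$

The determinant formula for a rank-one update gives

$$\operatorname{vol}_{b,t}(\Lambda)=\operatorname{vol}_b(\Lambda)\sqrt{1+R_b(\Lambda)^2/t^2}. \tag{8}$$

Covolumes are norms of integer vectors in exterior powers, so $\operatorname{vol}_{b,t}$ attains its minimum. Let $\Lambda_b(t)$ be a minimizer of largest rank. Every minimizer is primitive, that is, it contains all integer points of its span. Define

$$W_b=\{t\in I:R_b(\Lambda_b(t))<t\}.$$

**Property 1.** Suppose $\|c\|_b\le1/8$ and $|\langle a,c\rangle|\in[t/8,3t/4]$. Then $\|c\|_{b,t}\le1$. So $c\in\operatorname{span}\Lambda_b(t)$, since otherwise adding $c$ would raise the rank without raising the covolume. Therefore $R_b(\Lambda_b(t))\ge|\langle a,c\rangle|/\|c\|_b\ge t$, which means $t\notin W_b$.

**The minimizers are nested.** Let $b'\ge b$ and $t'\ge t$, and put $\Lambda=\Lambda_b(t)$ and $\Lambda'=\Lambda_{b'}(t')$. Since $\Lambda'$ is primitive, the group $\Lambda/(\Lambda\cap\Lambda')\cong(\Lambda+\Lambda')/\Lambda'$ is free. So there are vectors $c^1,\dots,c^p$ that extend a basis of $\Lambda\cap\Lambda'$ to one of $\Lambda$, and also extend a basis of $\Lambda'$ to one of $\Lambda+\Lambda'$. We claim that

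$$\frac{\operatorname{vol}_{b',t'}(\Lambda+\Lambda')}{\operatorname{vol}_{b',t'}(\Lambda')}\le\frac{\operatorname{vol}_{b,t}(\Lambda)}{\operatorname{vol}_{b,t}(\Lambda\cap\Lambda')}\le1 .$$

Each ratio is the product of the distances from $c^i$ to the span of the preceding basis vectors. On the left the spans are larger and the norm is smaller, which gives the first inequality. The second is the minimality of $\Lambda$.

Hence $\Lambda+\Lambda'$ is a minimizer for $(b',t')$. As $\Lambda'$ is primitive and has largest rank, $\Lambda\subseteq\Lambda'$. Taking $t'=t$ gives $R_{b'}(\Lambda_{b'}(t))\ge R_b(\Lambda_b(t))$, and therefore $W_{b'}\subseteq W_b$.

**The measure of $W_b$.** Let $\Phi_b(t)=-\ln\operatorname{vol}_{b,t}(\Lambda_b(t))$. By (8) it is Lipschitz in $\ln t$. The lattices $\Lambda_b(t)$ are primitive and nested in $t$, so they take at most $r$ nonzero values, each on an interval. Inside an interval on which $\Lambda_b(t)$ is constant, with $R=R_b(\Lambda_b(t))$, formula (8) gives $t\,\Phi_b'(t)=R^2/(R^2+t^2)$. For $R>0$,

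$$\int_0^\infty\Big|\frac{R^2}{R^2+t^2}-\mathbb 1[t\le R]\Big|\,\frac{dt}t=\ln2,$$

and for $R=0$ the integral vanishes. Summing over the intervals gives

$$\Big|\,|I|-|W_b|-\big(\Phi_b(t_1)-\Phi_b(t_0)\big)\Big|\le r. \tag{9}$$

Raising one entry $b_i$ to $b_i'$ subtracts from $\|\cdot\|_{b,t}^2$ a rank-one form that is at most $(1-b_i^2/b_i'^2)\|\cdot\|_{b,t}^2$. This multiplies every covolume by a factor in $[b_i/b_i',1]$. Consequently

$$0\le\Phi_{b'}(t)-\Phi_b(t)\le\sum_i\ln(b_i'/b_i). \tag{10}$$

For $b=(1,\dots,1)$ all covolumes are at least $1$, because integer bases have positive integer Gram determinants in the standard inner product. So $\Phi_{(1,\dots,1)}=0$, and (10) gives $0\le\Phi_b\le\sum_i\ln b_i$ for every $b$. With (9), this proves Property 2. Applying (9) to both $b$ and $b'$ and using (10) proves Property 3. ∎

### E.2 Proof of Lemma 2

If $c_0\kappa<1$, only the empty sum is allowed and any unit vector works. So assume $\kappa\ge e^{18}$. For $2\le j\le\lfloor\log_4d\rfloor$ let $I_j=[2^{1-j},2^{2-j})$, and let $I$ be their union. Then $|I|\ge\frac12\ln d-2$.

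**From a set of scales to a vector.** Given $W\subseteq I$ with $|W|>0$, let $\pi_j=|W\cap I_j|/|W|$. Let $w(W)$ have $\lfloor4^j\pi_j\rfloor$ entries equal to $2^{-j}$, for each $j$. This uses at most $d$ coordinates and has norm at most $1$. If the norm is below $1$, some rounding was strict, so a coordinate is still free and we use it to make the norm equal to $1$. All other entries are zero.

Say that $y\in\mathbb R^d$ *misses* the scale $t$ if no entry of $y$ lies in $[t/8,3t/4]$. Suppose $y$ misses every scale in a set $W'\subseteq W$ with $|W'|\ge|W|/2$. For $t\in I_j$, the interval $[t/8,3t/4]$ contains $[\frac12 2^{-j},\frac32 2^{-j}]$. Hence $y$ errs by at least $\frac12 2^{-j}$ on each entry $2^{-j}$ for which $I_j$ meets $W'$, and

$$\|y-w(W)\|^2\ge\frac14\sum_{j:\,I_j\cap W'\ne\emptyset}(\pi_j-4^{-j})\ge\frac14\Big(\frac12-\frac1{12}\Big)>0.3^2. \tag{11}$$

It remains to find one set $W$ such that every admissible sum misses half of it.

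**Case $r\le\lambda_d$.** List $A$ as a vector $a\in\mathbb R^r$, padded with zeros if necessary. Let all entries of $b$ equal $\bar b=e^{-9}d^{1/(2r)}$. By (3), $\bar b\ge e^{-9}\sqrt\kappa\ge1$. Take $W=W_b$, which depends only on $A$, $r$ and $d$. Property 2 gives

$$|W|\ge\big(\tfrac12\ln d-2\big)-\big(\tfrac12\ln d-9r\big)-r\ge6r .$$

Let $y$ be a sum that uses the step size $a_i$ exactly $k_i$ times, where $\sum_ik_i\le c_0\kappa$. Each entry of $y$ equals $\langle a,c\rangle$ for an integer vector $c$ with $|c_i|\le k_i$. Put $b_i'=\bar b+8\sqrt r\,k_i$. Then $\sum_ic_i^2/b_i'^2\le1/64$, so $y$ misses all of $W_{b'}$ by Property 1. Moreover,

$$\sum_i\ln(b_i'/\bar b)\le\frac{8\sqrt r\,c_0\kappa}{\bar b}=8e^{-9}r\le r .$$

Property 3 gives $W_{b'}\subseteq W$ and $|W_{b'}|\ge|W|-3r\ge|W|/2$. So (11) applies.

**Case $r>\lambda_d$, including $r=\infty$.** Take $W=I$ and $k=\lfloor c_0\kappa\rfloor$. By (3), $k\le2c_0\lambda_d$ and $\lambda_d\ge e^{18}/2$. Let $y$ be a sum of at most $k$ steps with arbitrary real sizes, listed as $a\in\mathbb R^k$. Each entry of $y$ equals $\langle a,c\rangle$ with $c\in\{-1,0,1\}^k$.

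Apply Lemma 4 in dimension $k$ with all $b_i=8\sqrt k$. Then $y$ misses all of $W_b$, and

$$|I|-|W_b|\le k\ln(8e\sqrt k)\le2c_0\lambda_d\ln\lambda_d\le2c_0\ln d\le|I|/2 .$$

Again (11) applies. ∎

### E.3 Proof of Lemma 3

**The function.** Let $u_1,\dots,u_K$ be orthonormal. For $S\subseteq[K]$ let $p_S=\sum_{i\in S}u_i$, and for $S\ne[K]$ let $i(S)$ be the least index outside $S$. We build a function whose gradient can be small only near the vertices $p_S$. At each vertex except $p_{[K]}$ we then add a small local slope in the direction $u_{i(S)}$.

Let $\psi(z)=\min\{1,\max\{0,2z\}\}$, $\Psi(z)=\int_0^z\psi$ and $\nu(x)=\sqrt{1+\|x\|^2}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/400]$ and $0$ on $[1/100,\infty)$. Define

$$P_S(x)=\varphi(\|x-p_S\|^2)\,\langle u_{i(S)},x-p_S\rangle .$$

The functions $P_S$ are supported in disjoint balls of radius $1/10$. Their values, gradients and Hessians are bounded in norm by an absolute constant $C_1\ge1$. Set $\mu=1/(80C_1)$ and $\gamma=\mu/(20K)$. For $0\le j\le K$ let

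$$F_j(x)=\frac12\|x\|^2-\sum_{i\le j}\Psi\big(\langle u_i,x\rangle-\gamma\nu(x)\big)-\mu\sum_{S\subsetneq[j]}P_S(x),\qquad F=F_K .$$

The function $F_j$ depends only on $u_1,\dots,u_j$.

**Smoothness and initial gap.** Let $Z(x)=(\langle u_i,x\rangle-\gamma\nu(x))_{i\le K}$. Its Jacobian has norm at most $2$ and is $\gamma\sqrt K$-Lipschitz. The vector $\psi(Z(x))$ has norm at most $\sqrt K$ and is $4$-Lipschitz. So $\nabla F$ is Lipschitz with constant $1+8+\gamma K+\mu C_1\le10$.

We have $F(0)=0$. Since $\Psi$ is nondecreasing and $\frac12z^2-\Psi(z)\ge-\frac12$, we also have $F\ge-K/2-\mu C_1\ge-K$.

**Large gradients.** We claim that

$$\|\nabla F(x)\|\ge\mu/2\quad\text{unless}\quad\|x-p_{[K]}\|<1/20. \tag{12}$$

Let $g(x)=x-\sum_i\psi(\langle u_i,x\rangle)u_i$ and $D(x)=\min_S\|x-p_S\|$. Since $|z-\psi(z)|=\operatorname{dist}(z,\{0,1\})$, we have $\|g\|=D$. Write $\nabla F=g+E-\mu\sum_S\nabla P_S$, where $E$ collects the effect of the shift $\gamma\nu$. Using $\nu\le1+\sqrt K+D$,

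$$\|E\|\le2\gamma\nu\sqrt K+\gamma K\le5\gamma K(1+D)=\tfrac\mu4(1+D).$$

If $D\ge1/20$, then $\|\nabla F\|\ge D-\frac\mu4(1+D)-\frac1{80}\ge\frac\mu2$.

Otherwise $\|x-p_S\|<1/20$ for some $S$. If $S\ne[K]$, put $u=u_{i(S)}$. Then $\nabla P_S(x)=u$ and $\langle u,x\rangle<1/20$. Because $z-\psi(z)\le0$ for $z\le1$, we get $\langle g,u\rangle\le0$. Hence $\langle\nabla F,u\rangle\le\frac{21}{80}\mu-\mu\le-\frac\mu2$. This proves (12).

**Locality.** If $i\in S$ and $\|x-p_S\|\le1/10$, then $\langle u_i,x\rangle\ge0.9>\gamma\nu(x)$. Therefore

$$\langle u_i,x\rangle<\gamma\nu(x)\quad\Longrightarrow\quad\|x-p_S\|>1/10\ \text{ for all }S\ni i. \tag{13}$$

It follows that $F=F_j$ in a neighborhood of any $x$ such that

$$\|x-p_{[j]}\|>1/10\qquad\text{and}\qquad\langle u_i,x\rangle<\gamma\nu(x)\ \text{ for all }i>j. \tag{14}$$

**Random directions.** Obtain $w_1,\dots,w_K$ from $w$ by independent uniform permutations and sign changes of the coordinates. Then $\mathbb E\,w_iw_i^\top=\mathrm{Id}/d$. Let $\Pi_i$ be the projection onto $\operatorname{span}(u_1,\dots,u_{i-1})$, and let $u_i$ be the normalization of $w_i-\Pi_iw_i$. If this vector is zero, choose $u_i$ orthogonal to its predecessors by any fixed measurable rule.

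Since $\mathbb E\|\Pi_iw_i\|^2\le K/d$, the event

$$\mathcal E_1=\{\|\Pi_iw_i\|\le1/20\ \text{ for all }i\}$$

fails with probability at most $400K^2/d$. On $\mathcal E_1$ we have $\|u_i-w_i\|\le1/10$ and $\|w_i-\Pi_iw_i\|\ge1/2$.

**An idealized run.** Fix the random seed of the method, and run it with a counter that starts at $j_0=0$. When the method produces $x_t$, set $j_t=j_{t-1}+1$ if $j_{t-1}<K$ and $\|x_t-p_{[j_{t-1}]}\|\le1/10$. Otherwise set $j_t=j_{t-1}$. Answer all queries at $x_t$ according to $F_{j_t}$.

For fixed $t$ and $i$, the event $\{j_{t-1}<i\}$ is determined by $w_1,\dots,w_{i-1}$. On this event, $x_t$ is determined by them as well. Chebyshev's inequality in $w_i$ gives

$$\Pr\Big[j_{t-1}<i,\ \ |\langle w_i,x_t-\Pi_ix_t\rangle|\ge\tfrac12\gamma\nu(x_t)\Big]\le\frac4{\gamma^2d}=\frac{1600K^2}{\mu^2d}.$$

Let $\mathcal E_2$ be the event that this happens for no $t\le T+1$ and $i\le K$. By the union bound,

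$$\Pr[\mathcal E_1\cap\mathcal E_2]\ge1-\frac{2000(T+1)K^3}{\mu^2d}\ge\frac12 .$$

From now on assume $\mathcal E_1\cap\mathcal E_2$. Then

$$\langle u_i,x_t\rangle<\gamma\nu(x_t)\qquad\text{for all }t\le T+1\text{ and }i>j_{t-1}. \tag{15}$$

If $j_t<K$, then $\|x_t-p_{[j_t]}\|>1/10$. This holds by definition when the counter does not advance. When it advances, it holds because consecutive vertices are at distance $1$. By (14) and (15), $F_{j_t}=F$ near $x_t$, and the same is trivially true if $j_t=K$. By induction on $t$, the idealized run equals the true run on $F$ up to time $T+1$.

**Counting updates.** Suppose the counter advances from $j-1$ to $j$ at time $t$, and from $j$ to $j+1$ at time $t'$. Then $x_t$ and $x_{t'}$ are within $1/10$ of $p_{[j-1]}$ and $p_{[j]}$ respectively. So $x_{t'}-x_t$ is within $0.2$ of $u_j$, and within $0.3$ of $w_j$. It is also a sum of $t'-t$ elements of $\mathcal D$. The symmetry of $\mathcal D$ and the hypothesis on $w$ give $t'-t>k$.

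The counter therefore cannot reach $K$ by time $1+(K-1)k\ge T+1$. Hence (15) holds with $i=K$ for every $t\le T+1$. By (13), none of these iterates is within $1/10$ of $p_{[K]}$, and (12) gives $\|\nabla F(x_t)\|\ge\mu/2$ for all of them. ∎
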